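# An exact existence criterion for gradient variational inequalities with a nondegenerate positively homogeneous leading term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subset R^n$ be a closed convex set with nonempty interior. Let $F$ be a $C^1$ function, positively homogeneous of degree greater than one, such that the complementarity problem for $\nabla F$ on the recession cone of $K$ has only the zero solution. We determine when the variational inequality on $K$ is solvable for every gradient map with leading term $\nabla F$. Let $X$ be the set of unit recession directions at which $F\leqslant0$. For $n\ne5$, this happens if and only if $X$ or its complement in the unit sphere is not contractible. For $n=5$ that condition is sufficient but not necessary, and we give the exact condition, which involves smooth structures on 4-manifolds. For quadratic $F$, in every dimension, the exact condition is that $X$ is not contractible. Consequently no algorithm decides this existence property, even for symmetric matrices with entries $-1,0,2$ on the nonnegative orthant.

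*Keywords:* Variational inequality; Complementarity problem; Positive homogeneity; Stationary point; $h$-cobordism; Undecidability

## 1. Introduction

Given a nonempty closed convex set $K\subset R^n$ and a continuous map $f:R^n\to R^n$, the variational inequality VI$(K,f)$ asks for a point $x$ with

$$x\in K,\qquad f(x)^{\mathrm T}(z-x)\geqslant0\quad\text{for all }z\in K.$$

If $K$ is a cone with dual cone $K^*$, this is the complementarity problem CP$(K,f)$:

$$x\in K,\qquad f(x)\in K^*,\qquad x^{\mathrm T}f(x)=0.$$

For $K=R^n_+$ we write NCP$(f)$. When $f=\nabla\varphi$, the solutions are the stationary (KKT) points of $\varphi$ on $K$. They may exist even though $\varphi$ is unbounded below.

A long line of work derives existence on unbounded sets from a positively homogeneous leading term $G$ of $f$. For $f=G+f(0)$, Moré [16] proved existence on a cone when $G$ is strictly copositive, and Karamardian [10] proved it on $R^n_+$ when $G$ is $d$-regular. Zhao [24] carried Moré's theorem over to arbitrary $K$ and also treated the exceptionally regular maps of [25]. Gowda and Sossa [7] allowed arbitrary lower-order terms. Writing $C$ for the recession cone of $K$, they assume that

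$$\text{the only solution of CP}(C,G)\text{ is }x=0,\tag{R}$$

and they prove existence whenever the topological degree of this recession problem is nonzero. Each of the earlier conditions implies (R). Further sufficient conditions are given in [13].

The purpose of this paper is to find, under (R), a condition that is both necessary and sufficient for gradient maps. Let $G=\nabla F$, let $S$ be the unit sphere, and put

$$X=\{x\in C\cap S:\ F(x)\leqslant0\},\qquad Y=S\setminus X.$$

The hypothesis of [24, Theorem 2.2] amounts to $X=\emptyset$. We show that what matters is the shape of $X$. Assume (R) and $\operatorname{int}K\neq\emptyset$, and say that $G$ *forces solvability* if VI$(K,\nabla\varphi)$ has a solution whenever $\nabla\varphi$ has leading term $G$. The empty set counts as not contractible.

- For $n\ne5$, $G$ forces solvability if and only if $X$ or $Y$ is not contractible. Theorem 2.3 proves this and also gives an exact condition valid for every $n$.
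- The set $Y$ cannot be left out, and $n=5$ is a true exception, already for polynomials on $R^n_+$ (Theorem 2.4).
- A symmetric matrix forces solvability if and only if $X$ is not contractible, in every dimension (Theorem 3.1).
- This property of matrices is undecidable (Corollary 3.1). Hence no algorithmically checkable regularity condition can be equivalent to it.

The unsolvable problems that we construct have smooth, compactly supported perturbations. We do not claim that these can be taken constant or polynomial.

The key step, Theorem 2.1, turns the constrained problem at infinity into the problem of removing a single critical point of a homogeneous function. The tools used after that step have a long history. That the topology of a low sublevel set produces critical points is a standard principle of Morse theory; see [2]. Isolated critical points were studied through the topology of their links by Takens [21] and King [11], and their behaviour under perturbation and continuation by Dancer [5] and Reineck [19]. A piecewise linear counterpart appears in [8]. Theorem 2.2 belongs to this circle of ideas, and we do not claim its method as new. We prove it because we need an exact statement in all dimensions.

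## 2. Existence for VI$(K,f)$

Throughout, $F\in C^1(R^n)$ satisfies $F(\lambda x)=\lambda^mF(x)$ for $\lambda>0$, where $m>1$. We put $G=\nabla F$, so that $x^{\mathrm T}G(x)=mF(x)$. Condition (R) is a standing assumption. For a closed convex set $Q$, let $d_Q$ denote the distance to $Q$ and $\Pi_Q$ the projection onto $Q$.

**Definition 2.1.** A function $\varphi\in C^1(R^n)$ is *admissible* if $\nabla\varphi(x)-G(x)=o(\|x\|^{m-1})$ as $\|x\|\to\infty$ in $K$. The map $G$ *forces solvability on* $K$ if VI$(K,\nabla\varphi)$ has a solution for every admissible $\varphi$.

**Remark 2.1.** Since $G(x+a)-G(x)=o(\|x\|^{m-1})$, this property does not change when $K$ is translated. If $K$ has empty interior, translate it so that $0\in K$ and restrict $F$ to $L=\operatorname{span}K$. An admissible $\varphi$ on $L$ extends to $R^n$ as $F+(\varphi-F)\circ\Pi_L$. So the results below apply with $n=\dim K$.

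We record three elementary facts. First, every limit of directions $x/\|x\|$, with $x\in K$ and $\|x\|\to\infty$, lies in $C$. Thus

$$\sup\{d_C(x):x\in K,\ \|x\|\leqslant r\}=o(r).\tag{1}$$

Second, if $x$ solves VI$(K,f)$ and $a\in K$, then

$$f(x)\in C^*,\qquad f(x)^{\mathrm T}(x-a)\leqslant0.\tag{2}$$

Third, by (R) and the compactness of $S$, there is $\eta>0$ such that *no* $x\ne0$ satisfies

$$d_C(x)\leqslant\eta\|x\|,\qquad d_{C^*}(G(x))\leqslant\eta\|x\|^{m-1},\qquad x^{\mathrm T}G(x)\leqslant\eta\|x\|^m.\tag{3}$$

Fix a smooth $\chi:R^n\to[0,1]$ with $\chi=1$ for $\|x\|\leqslant1$, $\chi=0$ for $\|x\|\geqslant2$, and $\|\nabla\chi\|\leqslant2$. Put $\chi_R(x)=\chi(x/R)$.

**Lemma 2.1.** *If $\varphi$ is admissible, the solution set of* VI$(K,\nabla\varphi)$ *is compact. If it is empty, there is a smooth compactly supported function $h$ such that* VI$(K,G+\nabla h)$ *has no solution.*

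**Proof.** Fix $a\in K$. Suppose that $x$ solves VI$(K,f)$ for some map $f$, and that $\|f(x)-G(x)\|\leqslant\frac\eta2\|x\|^{m-1}$. By (2),

$$x^{\mathrm T}G(x)\leqslant a^{\mathrm T}f(x)+\tfrac\eta2\|x\|^m.$$

In view of (1) and (2), $x$ would satisfy (3) if it were large. Hence $\|x\|<R_0$, with $R_0$ independent of $f$. This gives the first assertion.

Let $k=\varphi-F$. Integration along segments from $a$ gives $k=o(\|x\|^m)$ on $K$. So for some large $R\geqslant R_0$,

$$\|\nabla(\chi_Rk)(x)\|\leqslant\tfrac\eta4\|x\|^{m-1}\qquad(x\in K,\ \|x\|\geqslant R).$$

If VI$(K,\nabla\varphi)$ has no solution, then $\|x-\Pi_K(x-\nabla\varphi(x))\|$ is bounded away from zero on $K\cap\{\|x\|\leqslant R\}$. Any smooth compactly supported $h$ close enough to $\chi_Rk$ in the $C^1$ norm therefore works. □

Let $\mathcal H$ be the set of $C^1$ functions on $R^n$ that are positively homogeneous of degree $m$ and have no critical point other than $0$. We identify $H\in\mathcal H$ with its restriction $g=H|_S$. Then $\mathcal H$ is the open subset of $C^1(S)$ consisting of the functions that have $0$ as a regular value.

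**Definition 2.2.** A function $H\in\mathcal H$ is *removable* if some $\psi\in C^1(R^n)$ without critical points agrees with $H$ outside a compact set.

Replacing $\psi(x)$ by $\varepsilon^m\psi(x/\varepsilon)$ puts this compact set inside any given ball about $0$.

**Lemma 2.2.** *Let $H\in\mathcal H$ and $\gamma(H)=\min_S\|\nabla H\|$.*

(a) *If $\psi\in C^1(R^n)$ has no critical point and $\|\nabla\psi-\nabla H\|\leqslant\frac1{10}\gamma(H)\|x\|^{m-1}$ for all large $x$, then $H$ is removable.*

(b) *Removability and the homotopy types of $\{g<0\}$ and $\{g>0\}$ are constant on each connected component of $\mathcal H$. These two sets are homotopy equivalent to $\{g\leqslant0\}$ and $\{g\geqslant0\}$, respectively.*

(c) *If a smooth isotopy of $S$ carries $\{g_0\leqslant0\}$ to $\{g_1\leqslant0\}$, where $g_0,g_1\in\mathcal H$, then $g_0$ and $g_1$ lie in the same component.*

**Proof.** (a) Put $\delta=\gamma(H)/10$. For large $x$ we have $|\psi-H|\leqslant2\delta\|x\|^m$. Hence, for large $R$, the gradient of $\chi_R(\psi-H)$ has norm at most $9\delta\|x\|^{m-1}$ on $R\leqslant\|x\|\leqslant2R$. So $H+\chi_R(\psi-H)$ has no critical point.

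(b) If $\|\nabla H'-\nabla H\|\leqslant\gamma(H)/11$ on $S$, then $\gamma(H')\geqslant10\gamma(H)/11$. By (a), $H$ and $H'$ are both removable or both not. If $g'$ is close to $g$, a single smooth vector field on $S$ increases both functions strictly near $\{g=0\}$. Sliding along its trajectories gives the remaining assertions.

(c) After composing with the isotopy we may assume that the two sets coincide. The gradients of $g_0$ and $g_1$ are then positive multiples of each other on the common zero set. So the segment from $g_0$ to $g_1$ lies in $\mathcal H$. □

For a closed convex set $Q$, put $P_Q=d_Q^m/m$. This is a convex $C^1$ function. Its gradient vanishes on $Q$ and equals $d_Q(x)^{m-2}(x-\Pi_Qx)$ elsewhere. In particular,

$$-\nabla P_K(x)\in C^*,\qquad-\nabla P_C(x)\in C^*\qquad\text{for all }x.\tag{4}$$

The function that governs existence is

$$H_\rho=F+\rho P_C,\qquad\rho>0.$$

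**Lemma 2.3.** *For all sufficiently large $\rho$ the following hold.*

(a) *No $y\ne0$ satisfies both $\nabla H_\rho(y)\in C^*$ and $H_\rho(y)\leqslant0$. In particular, $H_\rho\in\mathcal H$.*

(b) *The set $X$ is homotopy equivalent to $S\cap\{H_\rho\leqslant0\}$, and $Y$ is homotopy equivalent to $S\cap\{H_\rho>0\}$.*

**Proof.** Let $A=\{x\in C\setminus\{0\}:F(x)\leqslant0\}$ and $A_\rho=\{x\ne0:H_\rho(x)\leqslant0\}$. The cones $A_\rho$ contain $A$ and decrease as $\rho$ grows. With $\Lambda=\max_S|F|$, every $x\in A_\rho$ satisfies

$$F(x)\leqslant0,\qquad d_C(x)\leqslant(m\Lambda/\rho)^{1/m}\|x\|.\tag{5}$$

Choose $\rho_0$ with $(m\Lambda/\rho_0)^{1/m}\leqslant\eta$. Since (3) is impossible, $G(x)\notin C^*$ on $A_{\rho_0}$. By (4), $\nabla H_\rho(y)\in C^*$ implies $G(y)\in C^*$. This proves (a) for $\rho\geqslant\rho_0$, because $H_\rho$ vanishes at its critical points.

For each $x\in A_{\rho_0}$ there is $c\in C$ with $G(x)^{\mathrm T}c<0$. A partition of unity on $S$ therefore gives a map $v:R^n\to C$, smooth away from $0$ and positively homogeneous of degree one, such that

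$$G^{\mathrm T}v\leqslant0\ \text{ on }R^n,\qquad G(x)^{\mathrm T}v(x)\leqslant-\|x\|^m\ \text{ on }A_{\rho_0}.$$

The map $v$ is Lipschitz, say with constant $L$. Its flow $\Phi_t$ is complete, and $e^{-L|t|}\|x\|\leqslant\|\Phi_tx\|\leqslant e^{L|t|}\|x\|$. Both $F$ and $P_C$ are nonincreasing along the flow, the latter by (4). So $A$ and $A_\rho$ are forward invariant, and for some $\beta>0$,

$$F(\Phi_1x)\leqslant F(x)-\beta\|x\|^m\qquad(x\in A_{\rho_0}).$$

Let $x\in A_\rho$, and consider the segment from $\Phi_1x$ to $\Pi_C\Phi_1x$. Its length is at most $d_C(x)$. By (5), once $\rho$ is large, we have $F\leqslant F(x)-\frac\beta2\|x\|^m$ and $P_C\leqslant P_C(x)$ on this segment. Hence the segment lies in $A_\rho$ and ends in $A$. Following the flow and then the segment deforms $A_\rho$ into $A$ while keeping $A$ inside itself. Thus the inclusion $A\subset A_\rho$ is a homotopy equivalence.

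Now let $U\supset U_\rho$ be the complements of $A$ and $A_\rho$ in $R^n\setminus\{0\}$. They are open and backward invariant. If $x\in U\setminus U_\rho$, then $x\notin C$, and

$$\|\Phi_{-t}x\|\geqslant d_C(\Phi_{-t}x)\geqslant d_C(x)>0\qquad(t\geqslant0).$$

So $H_\rho(\Phi_{-t}x)$ increases at rate at least $d_C(x)^m$ until the trajectory enters $U_\rho$. It follows that the backward flow carries each compact subset of $U$ into $U_\rho$ in finite time. The inclusion $U_\rho\subset U$ is therefore a weak homotopy equivalence of open sets, and so a homotopy equivalence. Radial projection gives (b). □

All $H_\rho$ with $\rho\geqslant\rho_0$ lie in one component of $\mathcal H$, so their removability does not depend on $\rho$. From now on $\rho$ is large enough for Lemma 2.3. The following alternative is the basis of all our results.

**Theorem 2.1.** *Assume* (R). *Either $G$ forces solvability on $K$, or $H_\rho$ is removable. If $K$ has nonempty interior, the two alternatives exclude each other.*

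**Proof.** Suppose that $G$ does not force solvability. By Remark 2.1 and Lemma 2.1 we may assume that $0\in K$ and that VI$(K,\nabla\varphi)$ has no solution for some $\varphi=F+h$ with $h$ compactly supported.

We claim that $\psi_\rho=\varphi+\rho P_K$ has no critical point when $\rho$ is large. Otherwise there are critical points $x_k$ of $\psi_{\rho_k}$ with $\rho_k\to\infty$. The vectors $w_k=\nabla\varphi(x_k)=-\rho_k\nabla P_K(x_k)$ satisfy

$$w_k\in C^*,\qquad w_k^{\mathrm T}(z-x_k)\geqslant0\ \ (z\in K),\qquad\rho_kd_K(x_k)^{m-1}=\|w_k\|.$$

If a subsequence of $\{x_k\}$ converges, its limit lies in $K$ and solves VI$(K,\nabla\varphi)$, a contradiction. If $\|x_k\|\to\infty$, then eventually $w_k=G(x_k)$, and $d_K(x_k)=o(\|x_k\|)$. By (1), $d_C(x_k)=o(\|x_k\|)$. Taking $z=0$, we see that $x_k$ satisfies (3) for large $k$, again a contradiction. This proves the claim.

Fix such a $\rho$. For $x\in R^n$ put $p=\Pi_Kx$ and $q=\Pi_Cx$. Then $\|p\|\leqslant\|x\|$, so (1) gives

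$$\|x-q\|\leqslant\|x-p\|+d_C(p)=\|x-p\|+o(\|x\|).$$

Since $q\in C\subset K$, we obtain

$$\|p-q\|^2\leqslant\|x-q\|^2-\|x-p\|^2=o(\|x\|^2).$$

The map $z\mapsto\|z\|^{m-2}z$ is homogeneous and uniformly continuous on bounded sets. Hence $\nabla P_K-\nabla P_C=o(\|x\|^{m-1})$ on all of $R^n$, and the same holds for $\nabla\psi_\rho-\nabla H_\rho$. By Lemma 2.2(a), $H_\rho$ is removable.

Conversely, let $H_\rho$ be removable and assume, after a translation, that $0\in\operatorname{int}K$. Choose $\psi$ without critical points that agrees with $H_\rho$ outside a closed ball $D\subset\operatorname{int}K$ about $0$. Since $\|\nabla P_C\|=d_C^{m-1}$, relation (1) shows that $\psi$ is admissible. A solution of VI$(K,\nabla\psi)$ in $D$ would be a critical point of $\psi$. A solution $x\notin D$ would satisfy $\nabla H_\rho(x)\in C^*$ and $mH_\rho(x)\leqslant0$ by (2), contrary to Lemma 2.3(a). So VI$(K,\nabla\psi)$ has no solution. □

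To decide removability we use the following results from differential topology.

(T1) (Relative $h$-cobordism theorem [20].) Let $W$ be a compact smooth manifold of dimension at least $6$. Suppose that $\partial W$ consists of two disjoint compact pieces $W_0,W_1$ joined along their boundaries by a cylinder $\partial W_0\times[0,1]$. If $W,W_0,W_1$ are contractible, there is a diffeomorphism $W_0\to W_1$ whose boundary values are given by the cylinder.

(T2) ([15, §9, Propositions A and C].) A compact contractible smooth $n$-manifold, $n\geqslant5$, whose boundary is diffeomorphic to $S^{n-1}$ is diffeomorphic to the closed unit ball.

(T3) ([9, Chapter 8].) Collars, and gluings along a boundary, are unique up to diffeomorphism. Two orientation-preserving embeddings of a closed $(n-1)$-disc in $S^{n-1}$ are ambient isotopic.

**Theorem 2.2.** *Let $g\in\mathcal H$ be smooth on $S$, and put $X_g=\{g\leqslant0\}$, $Y_g=\{g\geqslant0\}$, $\Sigma=\{g=0\}$. Consider the statements:*

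(i) *$g$ is removable;*

(ii) *there is a diffeomorphism $X_g\to Y_g$ that is the identity on $\Sigma$;*

(iii) *$X_g$ and $Y_g$ are contractible.*

*Then* (i) *and* (ii) *are equivalent and imply* (iii). *If $n\ne5$, all three are equivalent. If $n\leqslant4$, contractibility of $X_g$ alone implies* (i).

**Proof.** Let $H$ be the homogeneous extension of $g$. Choose $\varepsilon>0$ such that $g$ has no critical value in $[-\varepsilon,\varepsilon]$. Then $\{|g|\leqslant\varepsilon\}$ is a cylinder over $\Sigma$.

(i) ⇒ (ii). By scaling and smoothing, choose a smooth $\psi$ without critical points such that $\psi=H$ for $\|x\|\geqslant1$. Take $R>1$ with

$$c:=\varepsilon R^m>\max_{\|x\|\leqslant1}|\psi(x)|.$$

On $T=\{\|x\|=R,\ |\psi|\leqslant c\}$, the derivative of $\psi$ along the sphere is nonzero. A partition of unity therefore gives a smooth vector field $\xi$ with $\xi^{\mathrm T}\nabla\psi=1$ that is tangent to the sphere along $T$. Its flow for time $2c$ is a diffeomorphism

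$$\{\|x\|\leqslant R,\ H=-c\}\to\{\|x\|\leqslant R,\ H=c\}.$$

Radial projection identifies these two sets with $\{g\leqslant-\varepsilon\}$ and $\{g\geqslant\varepsilon\}$. On their boundaries the map follows the flow lines across the cylinder $\{|g|\leqslant\varepsilon\}$. Stretching both sets along these lines up to $\Sigma$ gives (ii).

(ii) ⇒ (iii). Both sets are nonempty, so $X_g$ misses some point of $S$. Thus the inclusion $X_g\subset S$ is null-homotopic. The identity on $X_g$ and the inverse diffeomorphism on $Y_g$ together form a retraction $S\to X_g$. Hence $X_g$ is contractible, and so is $Y_g$.

*The case $n\leqslant4$.* If $X_g$ is contractible, it is a smooth disc. This is clear for $n\leqslant3$. For $n=4$ its boundary is a 2-sphere, and Alexander's theorem applies, by which a smooth 2-sphere in $S^3$ bounds a ball on each side. By (T3) and Lemma 2.2(c), $H$ lies in the component of $\|x\|^{m-1}x_1$, up to a sign if $n=1$. The function $\|x\|^{m-1}x_1+x_1$ has derivative at least $1$ with respect to $x_1$. So $H$ is removable by Lemma 2.2(a) and (b).

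(iii) ⇒ (ii) *for $n\geqslant6$.* Apply (T1) to the unit ball, with $W_0=\{g\leqslant-\varepsilon\}$ and $W_1=\{g\geqslant\varepsilon\}$.

(ii) ⇒ (i) *for $n\geqslant5$.* Consider the compact smooth $n$-manifold

$$N=\{(x,t)\in S\times R:\ t^2+g(x)\leqslant0\}.$$

It deformation retracts onto $X_g$, so it is contractible. Its boundary is the double of $X_g$, with halves $\{t\leqslant0\}$ and $\{t\geqslant0\}$. By (ii) and (T3) there is a diffeomorphism $S\to\partial N$ that carries $X_g$ onto the lower half. By (T2) there is a diffeomorphism $\Theta$ from $N$ onto the unit ball.

Let $V=mt\,\partial_t+\nabla_Sg$, where $\nabla_S$ is the gradient on $S$. The derivative of $t^2+g$ along $V$ is $2mt^2+\|\nabla_Sg\|^2$, which is positive on $\partial N$. So the flow of $V$ defines collar coordinates $(p,s)\in\partial N\times(-\delta,0]$, in which $t=e^{ms}t(p)$. By uniqueness of collars we may assume that $\Theta(p,s)=e^s\Theta(p)$ for $s$ near $0$.

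The function $\psi=t\circ\Theta^{-1}$ has no critical point on the unit ball, and it is homogeneous of degree $m$ near $S$. Its restriction $g'=\psi|_S$ has $0$ as a regular value, because $\partial_t$ is tangent to $\partial N$ where $t=0$. Extending $\psi$ homogeneously outside the ball shows that $g'$ is removable.

By construction, a diffeomorphism of $S$ carries $X_g$ onto $X_{g'}$. After composing $\Theta$ with a reflection if necessary, this diffeomorphism preserves orientation. Since $X_g$ lies in a closed disc, (T3) shows that $X_g$ and $X_{g'}$ are ambient isotopic. By Lemma 2.2, $g$ is removable. □

Call $g$ a *smooth model* of $(F,C)$ if $g$ is smooth on $S$ and lies in the same component of $\mathcal H$ as $H_\rho$. Any smooth function close enough to $H_\rho|_S$ in $C^1(S)$ is one. We can now state the main result.

**Theorem 2.3.** *Let $K\subset R^n$ be closed and convex with nonempty interior. Let $F\in C^1(R^n)$ be positively homogeneous of degree $m>1$, and let $G=\nabla F$ satisfy* (R).

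(a) *If $X$ or $Y$ is not contractible, then* VI$(K,\nabla\varphi)$ *has a nonempty compact solution set for every admissible $\varphi$.*

(b) *If $X$ and $Y$ are contractible and $n\ne5$, then* VI$(K,G+\nabla h)$ *has no solution for some smooth compactly supported $h$.*

(c) *Let $n$ be arbitrary and let $g$ be a smooth model. Then $G$ forces solvability on $K$ if and only if no diffeomorphism $\{g\leqslant0\}\to\{g\geqslant0\}$ is the identity on $\{g=0\}$.*

**Proof.** By Theorem 2.1 and Lemma 2.2(b), $G$ fails to force solvability exactly when $g$ is removable. By Lemmas 2.2(b) and 2.3(b), $X$ and $Y$ have the homotopy types of $X_g$ and $Y_g$. Now apply Theorem 2.2 and Lemma 2.1. □

In particular, the answer depends on $K$ only through its dimension and its recession cone. We next show that the statement cannot be simplified.

**Theorem 2.4.** *Let $K=R^n_+$.*

(a) *For each $n\geqslant6$ there is a homogeneous polynomial $F$ satisfying* (R) *such that $X$ is contractible and $\nabla F$ forces solvability.*

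(b) *For $n=5$ there is a homogeneous polynomial $F$ satisfying* (R) *such that both $X$ and $Y$ are contractible and $\nabla F$ forces solvability.*

**Proof.** Let $X_0\ne S$ be a compact smooth submanifold of $S$ of full dimension. We first realize $X_0$, up to isotopy, as the set $X$ of a polynomial.

Move $X_0$ into the open orthant by an isotopy. Choose a smooth even function on $S$ that has $0$ as a regular value and is nonpositive exactly on $X_0\cup(-X_0)$. Approximate it in $C^1(S)$ by an even polynomial. Multiplying the monomials by powers of $\|x\|^2$ gives a homogeneous polynomial $F$ of even degree $m\geqslant2$.

If the approximation is close enough, then $F>0$ on $S\cap\partial R^n_+$, zero is a regular value of $F|_S$, and $X$ is isotopic to $X_0$. A nonzero solution of NCP$(\nabla F)$ would have $F=0$. It would then lie in the open orthant and be a critical point of $F$, which is impossible. So (R) holds. For large $\rho$ we have $H_\rho>0$ outside the orthant, and hence $S\cap\{H_\rho\leqslant0\}=X$. By Lemma 2.2(c), a smooth defining function of $X_0$ is a smooth model.

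(a) We use Newman's construction [18]. The presentation $\langle a,b\mid a^3=b^5=(ab)^2\rangle$ defines an acyclic 2-complex with nontrivial fundamental group. Embed it in $S^{n-1}$, and let $X_0$ be the closure of the complement of a smooth regular neighbourhood. Then $X_0$ is simply connected by general position and acyclic by Alexander duality, so it is contractible. Its complement is not simply connected. Theorem 2.3(a) applies.

(b) Donaldson [6] found closed simply connected smooth 4-manifolds $M_1,M_2$ that are $h$-cobordant but not diffeomorphic. By the decomposition theorem of [4,14], whose prototype is Akbulut's example [1], we can write $M_i=M_0\cup_\Sigma W_i$ with $W_1,W_2$ compact and contractible. They can be chosen so that $W_1\cup_\Sigma W_2$ is the standard $S^4$; see the Fact in [14] or Addendum (B) in [12].

Take $X_0=W_1$. Then $X$ and $Y$ are contractible. A diffeomorphism $W_1\to W_2$ equal to the identity on $\Sigma$ would give a diffeomorphism $M_1\to M_2$. So none exists, and Theorem 2.3(c) applies. □

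## 3. Symmetric matrices and NCP$(f)$

We first locate the classical regularity conditions within this picture.

**Remark 3.1.** For a gradient map $G=\nabla F$ on $R^n_+$, exceptional regularity and $d$-regularity, for any $d>0$, are both equivalent to $X=\emptyset$. Indeed, a vector violating either condition has $x^{\mathrm T}G(x)\leqslant0$. Conversely, suppose $X\neq\emptyset$. A minimizer of $F$ on $\{x\geqslant0:\|x\|=1\}$ violates the first condition, and a minimizer on $\{x\geqslant0:d^{\mathrm T}x=1\}$ violates the second. So these conditions detect only one of the homotopy types that force solvability.

For linear leading terms, the set $Y$ and the exceptional dimension both drop out.

**Theorem 3.1.** *Let $K\subset R^n$ be closed and convex with nonempty interior, and let $M$ be a symmetric matrix such that $G(x)=Mx$ satisfies* (R). *Then $M$ forces solvability on $K$ if and only if*

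$$X=\{x\in C\cap S:\ x^{\mathrm T}Mx\leqslant0\}$$

*is not contractible.*

**Proof.** Here $m=2$ and $F(x)=\frac12x^{\mathrm T}Mx$. Sufficiency is Theorem 2.3(a). Assume that $X$ is contractible. By Theorem 2.1 it is enough to show that $H=H_\rho$ is removable. For $n\leqslant4$ this follows from Theorem 2.2, so let $n\geqslant5$.

*Case 1: $M$ is negative semidefinite.* Then $X=C\cap S$, so $C$ is not a subspace. Hence some $\ell\in C^*$ does not vanish on $C$. By (R), $-x^{\mathrm T}Mx>0$ on $C\setminus\{0\}$. So this form attains its minimum on $\{x\in C:\ell^{\mathrm T}x=1\}$ at some point $c$.

For $x\in C$, differentiating along the feasible path $(c+tx)/(1+t\ell^{\mathrm T}x)$ at $t=0$ gives

$$-x^{\mathrm T}Mc\geqslant(\ell^{\mathrm T}x)(-c^{\mathrm T}Mc)\geqslant0.$$

Therefore $(Mx-c)^{\mathrm T}c<0$ for every $x\in C$, and CP$(C,Mx-c)$ has no solution. Theorem 2.1, applied with $C$ in place of $K$, shows that $H$ is removable.

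*Case 2: $e^{\mathrm T}Me>0$ for some unit vector $e$.* Use orthogonal coordinates $x=(x',y)$, with $y$ measured along $e$. Since $P_C$ is convex, $H$ is strongly convex in $y$. Thus

$$H_0(x')=\min_yH(x',y)$$

is attained at a unique point $y^*(x')$, which is continuous and positively homogeneous in $x'$. By Danskin's theorem, $H_0$ is $C^1$ with $\nabla H_0(x')=\nabla_{x'}H(x',y^*(x'))$. So $H_0$ belongs to the class $\mathcal H$ of $R^{n-1}$.

Moving $y$ linearly to $y^*(x')$ retracts $\{H<0\}$ onto a copy of $\{H_0<0\}$. By Lemmas 2.2(b) and 2.3(b), the set $S^{n-2}\cap\{H_0\leqslant0\}$ is contractible.

If $n=5$, Theorem 2.2 applied to a smooth approximation shows that $H_0$ is removable. Choose a compactly supported $k$ such that $H_0+k$ has no critical point. A critical point of $H(x',y)+k(x')$ would have $y=y^*(x')$, and $x'$ would be critical for $H_0+k$. So there is none. Since $\nabla k$ is bounded, $H$ is removable by Lemma 2.2(a).

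If $n\geqslant6$, cover $\{H>0\}$ by the two open sets

$$U_\pm=\{H>0,\ \pm(y-y^*(x'))>0\}\cup\big(\{H_0>0\}\times R\big).$$

The set $U_+$ is invariant under increasing $y$, and for large $\kappa$ it contains the convex set $\{y\geqslant\kappa\|x'\|+1\}$. It deformation retracts onto this set, so it is contractible. The same holds for $U_-$.

The intersection $U_+\cap U_-=\{H_0>0\}\times R$ is acyclic by Alexander duality in $S^{n-2}$. By the theorems of van Kampen and Mayer–Vietoris, the open set $\{H>0\}$ is simply connected and acyclic, hence contractible. Thus $Y$ is contractible, and Theorem 2.2 shows that $H$ is removable. □

We now take $K=R^n_+$, where (R) is the usual $R_0$ property. Let $\Gamma$ be a graph on $\{1,\dots,n\}$ with adjacency matrix $B$. Its *independence complex* $I(\Gamma)$ is the union of those faces of the standard simplex $\Delta$ whose vertex sets contain no edge. Equivalently, $I(\Gamma)=\{x\in\Delta:x^{\mathrm T}Bx=0\}$. The idea of encoding a graph by a quadratic form on $\Delta$ goes back to Motzkin and Straus [17].

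**Theorem 3.2.** *The matrix $M=2B-I$ is an $R_0$-matrix of degree $1-\chi(I(\Gamma))$, where $\chi(\cdot)$ here denotes the Euler characteristic. Its set $X$ is homotopy equivalent to $I(\Gamma)$. Hence $M$ forces solvability on $R^n_+$ if and only if $I(\Gamma)$ is not contractible.*

**Proof.** Put $M_\tau=\tau B-I$ for $\tau\geqslant2$. Let $x$ solve NCP$(M_\tau x+q)$ with $q\geqslant0$. On the support of $x$ we have $x_i=q_i+\tau(Bx)_i$. Two adjacent indices $i,j$ of the support would satisfy $x_i\geqslant\tau x_j\geqslant\tau^2x_i$, which is impossible. So the support contains no edge, and $x_i=q_i$ on it.

Taking $q=0$ proves the $R_0$ property. For $q=(1,\dots,1)^{\mathrm T}$ the solutions are exactly the indicator vectors of the independent sets $J$, including the empty set. They are strictly complementary, and the corresponding principal minors are $(-1)^{|J|}$. The degree is the sum of the signs of these minors [3, Chapter 6], which is $1-\chi(I(\Gamma))$.

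By compactness, one $\eta$ in (3), and hence one $\rho_0$, serves for all $\tau\in[2,5n^2]$. By Lemmas 2.2(b) and 2.3(b), the homotopy type of $X$ is constant on this interval. We compute it for $\tau=5n^2$, identifying $X$ with

$$\{x\in\Delta:\ 5n^2x^{\mathrm T}Bx\leqslant\|x\|^2\}\supset I(\Gamma).$$

For $x$ in this set, every edge $\{i,j\}$ satisfies $2x_ix_j\leqslant1/(5n^2)$, and so $\min(x_i,x_j)<1/(3n)$. Put

$$u_i=\min\{x_i,1/(3n)\},\qquad x_t=x-tu\quad(0\leqslant t\leqslant1).$$

Then $x_t\geqslant0$ and $\|u\|\leqslant1/(3\sqrt n)\leqslant\|x\|/3$. Consequently

$$x_t^{\mathrm T}Bx_t\leqslant(1-t)\,x^{\mathrm T}Bx,\qquad\|x_t\|^2\geqslant(1-t/3)^2\|x\|^2\geqslant(1-t)\|x\|^2.$$

After normalization to $\Delta$, the path $x_t$ stays in $X$ and ends in $I(\Gamma)$. If it starts in $I(\Gamma)$, it stays there. So the inclusion $I(\Gamma)\subset X$ is a homotopy equivalence. The last assertion follows from Theorem 3.1. □

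**Example 3.1.** Let $\Gamma$ consist of two triangles sharing a vertex, so that

$$M=\begin{pmatrix}-1&2&2&2&2\\2&-1&2&0&0\\2&2&-1&0&0\\2&0&0&-1&2\\2&0&0&2&-1\end{pmatrix}.$$

Here $I(\Gamma)$ is the disjoint union of a point and a circle. The degree is zero, so the theorem of Gowda and Sossa does not apply. Nevertheless NCP$(Mx+\nabla h(x))$ is solvable for every $h\in C^1(R^5)$ with $\nabla h=o(\|x\|)$. In particular, the linear complementarity problem is solvable for every constant term $q$.

**Corollary 3.1.** *No algorithm decides, for a given symmetric $R_0$-matrix $M$ with diagonal entries $-1$ and off-diagonal entries in $\{0,2\}$, whether* NCP$(Mx+\nabla h(x))$ *has a solution for every smooth compactly supported $h$.*

**Proof.** By Lemma 2.1, the stated property is equivalent to forcing solvability. Given a finite simplicial complex, form the graph whose vertices are its nonempty faces, with two faces joined when neither contains the other. The independence complex of this graph is the barycentric subdivision of the given complex. By Theorem 3.2, an algorithm as in the statement would decide whether a finite simplicial complex is contractible. This is impossible by a theorem of Novikov; see [23, §10] and [22, Appendix]. □

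Solvability for all constant terms $q$, the $Q$-property, is decidable by Tarski's theorem and follows from forcing solvability. So Corollary 3.1 implies that some symmetric $R_0$-matrices with contractible $X$ are still $Q$-matrices. Constant perturbations therefore cannot replace the perturbations in Theorem 2.3(b).

Two questions remain open. What is the exact criterion for gradient maps when (R) fails? What further structure, beyond the homotopy type of $X$, decides the $Q$-property of a symmetric $R_0$-matrix?
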